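# The Price of Arm-wise Guarantees in Multi-armed Bandits: Exact Worst-Case Regret of Exponential Kullback-Leibler Maillard Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the guarantees of Exp-KL-MS (Qin, Jun and Zhang, 2025) can be improved. For $K$ arms from a one-parameter exponential family with Lipschitz variance function $V$, that algorithm has regret $O(\sqrt{V(\mu_{\max})KT\ln K}+K\ln T)$. Its authors conjecture that the factor $\sqrt{\ln K}$ is tight for it. Their analysis also bounds the pulls of each suboptimal arm separately, by a quantity that does not depend on $K$.

We show that such an arm-wise bound forces the factor $\sqrt{\ln K}$ on *every* algorithm, and we determine its cost exactly. To first order, the best possible worst-case regret is $T\Delta$, where $\mathrm{KL}(\mu_{\max}-\Delta,\mu_{\max})=K\ln K/T$, and Exp-KL-MS attains it. For long horizons this is $\sqrt{2V(\mu_{\max})KT\ln K}$. The additive term $K\ln T$ can be reduced to order $K\ln K$ and no further. Relaxing the arm-wise bound by a factor $A$ replaces $\ln K$ by $\ln(K/A)$. In particular, no algorithm is both minimax optimal and Sub-UCB arm by arm.

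## 1 Introduction

In a multi-armed bandit problem, a learner pulls an arm $I_t\in[K]$ in each of $T$ rounds and observes a reward from that arm. We take all reward distributions from a known one-parameter exponential distribution (OPED) family
$$p_\theta(dx)=e^{\theta x-b(\theta)}\,m(dx).$$
Let $\mu_a$ be the mean of arm $a$, let $\mu_{\max}=\max_a\mu_a$, and let $\Delta_a=\mu_{\max}-\mu_a$. With $N_{T,a}$ the number of pulls of arm $a$,
$$\mathrm{Regret}(T)=\sum_a\Delta_a\,\mathbb E[N_{T,a}].$$

Qin et al. (2025) showed that Exp-KL-MS is asymptotically optimal, Sub-UCB, and adaptive to the variance of the best arm. Their bound exceeds the minimax rate by a factor $\sqrt{\ln K}$. They conjecture that the algorithm really incurs this factor, and they ask whether a modification can remove it and remain Sub-UCB.

Their proof gives more than a bound on total regret. Like the classical analysis of UCB, it bounds each $\mathbb E[N_{T,a}]$ using only $T$, $\mu_a$ and $\mu_{\max}$. We call this an *arm-wise guarantee*. In a clinical trial, it limits the use of each inferior treatment however many other treatments are tested. We show that this guarantee is what costs $\sqrt{\ln K}$.

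**Our contributions.** We prove a lower bound for all algorithms with an arm-wise guarantee (Theorem 1) and a matching upper bound for Maillard sampling (Theorem 2). Both hold in finite time, with constants that do not depend on the family. They have the following consequences.

- The conjecture of Qin et al. holds, with leading constant $\sqrt2$. No algorithm with an arm-wise guarantee has a smaller constant (Corollary 1).
- Minimax optimality is incompatible with the arm-wise form of Sub-UCB. It requires relaxing the arm-wise guarantee by a factor $\Omega(K)$ (Corollary 2).
- The optimal additive term in the variance-adaptive bound has order $K\ln K$ (Corollary 3).
- No inverse temperature function with $0\le L(k)\le k$ improves on $L(k)=k-1$ to first order (Theorem 3).

**Our techniques.** The lower bound uses the change of measure of Lai and Robbins (1985). In the alternative instance, we apply the guarantee only to the arm that was previously best. This gains a factor $K$ in the confidence level over applying a bound on total regret.

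For the upper bound, a single exponential tilt handles all arms and yields the exact constant. We treat underestimation of the best arm at all dyadic depths, with failure probabilities chosen according to the gap of the arm being charged. This reduces its cost from the order of the leading term to that of a remainder.

| Source | Algorithms | Worst-case regret |
|---|---|---|
| Auer et al. (2002b) | all | $\Omega(\sqrt{KT})$ |
| Agrawal and Goyal (2017) | Gaussian Thompson sampling | $\Theta(\sqrt{KT\ln K})$ |
| Qin et al. (2025) | Exp-KL-MS | $O(\sqrt{VKT\ln K}+K\ln T)$ |
| Corollary 1 | all with an arm-wise guarantee | $\ge(1-o(1))\sqrt{2VKT\ln K}$ |
| Corollary 1 | Exp-KL-MS | $(1+o(1))\sqrt{2VKT\ln K}$ |

*Table 1. Here $V=V(\mu_{\max})$. The last two rows take $K\to\infty$ and $T/(K\ln K)\to\infty$.*

## 2 Preliminaries

Throughout, $2\le K\le T$. Algorithms may be randomized and may know $K$, $T$ and the family. We write $\hat\mu_{t,a}$ for the empirical mean of arm $a$ after round $t$, and $\hat\mu^*_t=\max_a\hat\mu_{t-1,a}$. The letter $c$ denotes absolute constants, and $c_\eta$ denotes constants depending only on $\eta$.

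### 2.1 OPED family and variance function

Let $\Theta$ be the interior of $\{b<\infty\}$, and let $I$ be the interior of the convex hull of the support of $m$.

**Assumption 1.** The sets $\Theta$ and $I$ are nonempty, and $b'$ maps $\Theta$ onto $I$.

Write $\theta_x=(b')^{-1}(x)$ and $V(x)=b''(\theta_x)$, so that $d\theta_x/dx=1/V(x)$. The KL divergence between the distributions with means $x,y\in I$ is
$$d(x,y)=\int_x^y\frac{s-x}{V(s)}\,ds=\sup_{\theta\in\Theta}\{(\theta-\theta_y)x-b(\theta)+b(\theta_y)\}.\tag{1}$$
The integral also defines $d$ at finite endpoints of $I$. It shows that $d(x,z)\ge d(x,y)+d(y,z)$ for $x\le y\le z$.

The next assumption is the Lipschitz condition of Qin et al. (2025).

**Assumption 2.** For some $M\le\infty$ and $C_L\ge0$, the function $V$ is $C_L$-Lipschitz on $I_M=I\cap(-\infty,M)$. All arm means lie in $I_M$.

The Bernoulli, Poisson and Gaussian families satisfy both assumptions with $M=\infty$. The Gamma and inverse Gaussian families satisfy them with any finite $M>0$.

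For $\mu\in I_M$, put $\psi_\mu(u)=b(\theta_\mu-u)-b(\theta_\mu)+u\mu$. For $\Lambda\ge0$, the leading term of our bounds is
$$\Phi_\mu(\Lambda)=\inf_{u>0}\frac{T\psi_\mu(u)+K\Lambda}{u}
=T\sup\Big\{\Delta\ge0:\ \mu-\Delta\in I,\ d(\mu-\Delta,\mu)\le\frac{K\Lambda}{T}\Big\}.\tag{2}$$
The remainder is
$$\mathcal R_\mu=\sqrt{V(\mu)KT}+C_LK.$$
Lemma 2 shows that the two expressions in (2) agree, that $\Phi_\mu$ is concave, and that
$$\Phi_\mu(\Lambda)\le\sqrt{2V(\mu)KT\Lambda}+\tfrac13C_LK\Lambda.\tag{3}$$
For Gaussian rewards, $C_L=0$ and (3) is an equality.

### 2.2 Arm-wise guarantees

Let $f_T(x)=x\ln(e+T/x)$, which is increasing in $x$. For a suboptimal arm, let
$$H_a=\frac{V(\mu_{\max})}{\Delta_a^2}+\frac{C_L}{\Delta_a}.$$

**Definition 1.** An algorithm has *overhead* $A\ge1$ at $(K,T)$ if, on every instance and for every suboptimal arm,
$$\mathbb E[N_{T,a}]\le A+f_T(AH_a).$$

An arm-wise guarantee means bounded overhead. A UCB-type bound $\mathbb E[N_{T,a}]=O(1+H_a\ln T)$ gives overhead $O(\ln T)$.

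## 3 Related Work

### 3.1 Fully instance-independent regret guarantees

The minimax regret has order $\sqrt{KT}$ (Auer et al., 2002b; Audibert and Bubeck, 2009). For exponential families with variance at most $\bar V$, the order $\sqrt{\bar VKT}$ is attained by kl-UCB++ (Ménard and Garivier, 2017) and ExpTS$^+$ (Jin et al., 2022). Jin et al. (2023) interpolate between the ratios $1$ and $\sqrt{\ln K}$, up to constants, by exploring less often.

Agrawal and Goyal (2017) prove an $\Omega(\sqrt{KT\ln K})$ lower bound for Thompson sampling with Gaussian priors. Their argument is specific to that algorithm and does not identify the constant.

### 3.2 Fully instance-dependent regret guarantees

UCB satisfies $\mathbb E[N_{T,a}]=O(1+\ln T/\Delta_a^2)$ for each arm (Auer et al., 2002a). The Sub-UCB criterion of Lattimore (2018) asks only for the resulting bound on total regret. In that form it is compatible with minimax optimality, as his ADA-UCB shows for Gaussian rewards.

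The lower bounds closest in method to ours are those of Lattimore (2016, Appendix A) and Chan and Hu (2019). Both constrain the total regret in the alternative instance, which lets the required confidence weaken as arms are added. Garivier et al. (2019) give general finite-time lower bounds. Chen and Lu (2026) trade worst-case regret against the variability of pull counts, whereas our constraint concerns their expectations.

### 3.3 Partially instance-independent guarantees

Qin et al. (2023) proved a bound scaling with $V(\mu_{\max})$ for Bernoulli Maillard sampling, and Qin et al. (2025) extended it under Assumption 2. We know of no earlier lower bound matching either term of these results.

## 4 Algorithms

We use the sampling rule of Honda and Takemura (2011) and Maillard (2011), with the inverse temperature function $L$ of Qin et al. (2025). We also allow extra weight on the empirical leader, an idea from MS$^+$ (Bian and Jun, 2022).

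> **Algorithm 1: $\mathrm{MS}(L,A)$, for $A\ge1$.**
>
> Pull each arm once. Then, in each round $t>K$:
>
> 1. Let the leader be the lowest-indexed arm with empirical mean $\hat\mu_t^*$. Give it weight $A$.
> 2. Give every other arm weight $w_{t,a}=\exp\big(-L(N_{t-1,a})\,d(\hat\mu_{t-1,a},\hat\mu^*_t)\big)$, with $0\cdot\infty=0$.
> 3. Pull arm $a$ with probability $p_{t,a}=w_{t,a}/W_t$, where $W_t$ is the total weight.

Exp-KL-MS is the case $A=1$ and $L(k)=k-1$. General-Exp-KL-MS is the case $A=1$ with a general $L$.

## 5 Performance Guarantees

Assumptions 1 and 2 are in force throughout this section.

**Theorem 1 (Lower bound).** Let $\eta\in(0,1)$ and $1\le A\le K$. Let $\mu\in I$ satisfy $\mu+\sqrt{V(\mu)K/T}\le M$. There is an instance with best mean $\mu$ on which every algorithm with overhead $A$ has
$$\mathrm{Regret}(T)\ \ge\ (1-\eta)\,\Phi_\mu\big(\ln(K/A)\big)-c_\eta\mathcal R_\mu .$$
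The gaps of this instance are at most $\Phi_\mu(\ln(K/A))/T$. The overhead condition is needed only on instances with $V(\mu_{\max})\ge V(\mu)/2$.

**Theorem 2 (Upper bound).** Let $1\le A\le K$ and $k-1\le L(k)\le k$ for all $k\ge1$.

(a) $\mathrm{MS}(L,A)$ has overhead $c_0A$, where $c_0$ is an absolute constant.

(b) For every $\eta\in(0,1)$ and every instance with best mean $\mu$,
$$\mathrm{Regret}(T)\ \le\ (1+\eta)\,\Phi_\mu\big(\ln(K/A)\big)+c_\eta\big(\mathcal R_\mu+C_L(A-1)\ln T\big)+3\sum_a\Delta_a .$$

By concavity and (3), multiplying $A$ by a constant changes the leading term by $O(\mathcal R_\mu)$. The two theorems therefore match up to their remainders. For Exp-KL-MS, the term $C_L(A-1)\ln T$ is zero.

**Corollary 1 (Exact Minimax Ratio).** Fix the family and $\mu\in I_M$. Let $K\to\infty$ and $T/(K\ln K)\to\infty$, and consider instances with best mean $\mu$ and gaps at most $1$. The worst-case regret of Exp-KL-MS is
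$$(1+o(1))\sqrt{2V(\mu)KT\ln K}.$$
If $c_0\le A=K^{\alpha+o(1)}$ with $0\le\alpha<1$, the smallest worst-case regret among algorithms with overhead $A$ is
$$(1+o(1))\sqrt{2(1-\alpha)V(\mu)KT\ln K}.$$

**Corollary 2 (Arm-wise Sub-UCB).**

(a) In the setting of Corollary 1, suppose also that $\ln\ln T=o(\ln K)$. Suppose an algorithm satisfies $\mathbb E[N_{T,a}]\le c_1+c_2\ln T/\Delta_a^2$ for all instances and suboptimal arms, with fixed $c_1,c_2$. Then its worst-case regret is at least $(1-o(1))\sqrt{2V(\mu)KT\ln K}$.

(b) Take unit-variance Gaussian rewards and $T\ge2K\ln K$. If an algorithm has overhead $A$, and has regret at most $\rho\sqrt{KT}$ whenever the gaps are at most $1$, then $A\ge Ke^{-c(1+\rho^2)}$.

**Corollary 3 (Adaptive Variance Ratio).** As $K\to\infty$, uniformly over families, horizons and instances, Exp-KL-MS satisfies
$$\mathrm{Regret}(T)\le(\beta_1+o(1))\sqrt{V(\mu_{\max})KT\ln K}+(\beta_2+o(1))\,C_LK\ln K+3\sum_a\Delta_a\tag{4}$$
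with $\beta_1=\sqrt2$ and $\beta_2=1/3$.

Conversely, suppose algorithms with overhead $K^{o(1)}$ satisfy (4) for Bernoulli rewards ($C_L=1$) and $T=K^2$. Then $\beta_1\ge\sqrt2$ and $\beta_2>0$. If $\beta_1=\sqrt2$, then $\beta_2\ge1/3$.

**On removing the logarithmic factor.** Corollary 2 does not exclude a minimax optimal algorithm that is Sub-UCB for total regret. It shows what such an algorithm must give up. ADA-UCB has overhead $\Omega(K)$, and so would any minimax optimal modification of Exp-KL-MS. The Sub-UCB property of such a modification cannot be proved arm by arm.

## 6 Proof Sketch

Consider unit-variance Gaussians and $A=1$. Let arm 1 lead all other arms by a gap $\Delta$ slightly below $\sqrt{2K\ln K/T}$.

Now raise one arm $a$ until it leads arm 1 by about $\sqrt{K/T}$. In this alternative, the arm-wise guarantee allows only about $T\ln K/K$ pulls of arm 1. So arm 1 receives a constant fraction of the rounds with probability at most $K^{-1+o(1)}$.

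In the original instance, the learner can therefore favor arm 1 only after collecting about $\ln K$ units of evidence against almost every other arm. This takes about $2\ln K/\Delta^2>T/K$ pulls per arm, which exhausts the horizon.

For the upper bound, arm $a$ is pulled about $\ln K/d(\mu_a,\mu)$ times. By (1), $d(\mu_a,\mu)\ge u(\Delta_a-\gamma)$ with $\gamma=\psi_\mu(u)/u$. Charging $\gamma$ to every round leaves about $\ln K/u$ per arm, which gives the first expression in (2).

The main work concerns rounds in which $\hat\mu^*_t$ is too low. We measure them by
$$\sigma(x)=\sum_{t=K+1}^T\frac{\mathbf 1\{\hat\mu^*_t<x\}}{W_t}.$$

**Proposition 1.** Run $\mathrm{MS}(L,A)$ with $0\le L(k)\le k$. Let $x\in I$ with $x<\mu_{\max}$, and put $D=d(x,\mu_{\max})$. For each $\delta\in(0,1]$, there is an event $F$ such that
$$\mathbb P(F)\le\delta,\qquad \mathbb E[\sigma(x)\mathbf 1_{F^c}]\le\frac{9\ln(e/\delta)}{D}.$$
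If $e^{-D}\le\delta$, we can also require $\sigma(x)=0$ on $F^c$.

## 7 Conclusions

Exp-KL-MS has the optimal worst-case regret, including the leading constant, among algorithms that control each arm separately. This holds for every best mean at which $\Phi_\mu(\ln K)$ dominates the remainders, subject to the boundary condition in Theorem 1.

We have not optimized $c_\eta$, so the exact constants are statements about large $K$. We also do not know whether the remainder $C_L(A-1)\ln T$ is needed when $A$ is close to $K$.

## References

- Agrawal, S. and Goyal, N. (2017). Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002a). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002b). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
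- Bian, J. and Jun, K.-S. (2022). Maillard sampling: Boltzmann exploration done optimally. *AISTATS*.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chan, H. P. and Hu, S. (2019). Optimal UCB adjustments for large arm sizes. arXiv:1909.02229.
- Chen, Y. and Lu, J. (2026). Bandit allocational instability. arXiv:2602.07472.
- Garivier, A., Ménard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*.
- Honda, J. and Takemura, A. (2011). An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*.
- Jin, T., Xu, P., Xiao, X. and Anandkumar, A. (2022). Finite-time regret of Thompson sampling algorithms for exponential family multi-armed bandits. *NeurIPS*.
- Jin, T., Yang, X., Xiao, X. and Xu, P. (2023). Thompson sampling with less exploration is fast and optimal. *ICML*.
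- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Lattimore, T. (2016). Regret analysis of the anytime optimally confident UCB algorithm. arXiv:1603.08661.
- Lattimore, T. (2018). Refining the confidence level for optimistic bandit strategies. *JMLR*.
- Maillard, O.-A. (2011). *Apprentissage séquentiel: bandits, statistique et renforcement*. PhD thesis, Université Lille 1.
- Ménard, P. and Garivier, A. (2017). A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*.
- Qin, H., Jun, K.-S. and Zhang, C. (2023). Kullback-Leibler Maillard sampling for multi-armed bandits with bounded rewards. *NeurIPS*.
- Qin, H., Jun, K.-S. and Zhang, C. (2025). Achieving adaptivity and optimality for multi-armed bandits using Exponential Kullback-Leibler Maillard Sampling. arXiv:2502.14379.

## A Extensions

### A.1 Arbitrary inverse temperature

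A slowly growing $L$ need not give small overhead. The lower bound holds for it nonetheless.

**Theorem 3.** Let $\eta$ and $\mu$ be as in Theorem 1. Let $0\le L(k)\le k$, where $L$ may be non-monotone and may depend on $K$ and $T$. On some instance with best mean $\mu$, the algorithm $\mathrm{MS}(L,1)$ has
$$\mathrm{Regret}(T)\ge(1-\eta)\Phi_\mu(\ln K)-c_\eta\mathcal R_\mu.$$

### A.2 Bounded variance

**Theorem 4.** Replace the Lipschitz condition by $V\le\bar V$ on $I_M$. For every $\eta\in(0,1)$, Exp-KL-MS satisfies
$$\mathrm{Regret}(T)\le(1+\eta)\sqrt{2\bar VKT\ln K}+c_\eta\sqrt{\bar VKT}+3\sum_a\Delta_a.$$

The Gaussian case of Corollary 1 shows that the leading constant is sharp.

## B Proofs of the Main Theorems

We drop the subscript $\mu$ from $\psi$ and $\Phi$, and write
$$v=V(\mu),\qquad \kappa=\sqrt{vT/K},\qquad B=C_L+\kappa,\qquad \varepsilon_j=2^j\frac{v}{2B}\quad(j\ge0).$$
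Then
$$\mathcal R_\mu=KB,\qquad vT\le KB^2,\qquad \varepsilon_0\le\frac12\sqrt{\frac{vK}{T}}\le\frac{KB}{2T}.\tag{5}$$
Lemmas 1 and 2 are stated in Appendix E.

### B.1 Proof of Theorem 1

It suffices to prove the bound with factor $1-3\eta$ for $\eta\le1/4$. Put
$$\Lambda=\ln(K/A),\qquad \Phi=\Phi(\Lambda),\qquad \varphi=\frac{\Phi}{KB}.$$
Let $Q\ge2$ be a constant depending only on $\eta$, to be chosen at the end. If $\varphi<Q$, the claim is trivial with $c_\eta=Q$. So assume $\varphi\ge Q$.

In this proof, $o(1)$ denotes a quantity bounded by a function of $(\eta,Q)$ that tends to zero as $Q\to\infty$. Taking $Bu=\ln(e+\Lambda)$ in (2) and using Lemma 2(c) gives $\varphi\le(e+2\Lambda)/\ln(e+\Lambda)$. Since also $K\ge e^\Lambda$,
$$1/\varphi,\quad 1/\Lambda,\quad \varphi/\Lambda,\quad 1/K\quad\text{are all }o(1).$$

**Step 1: The instances.** Let $\Delta=(1-\eta)\Phi/T$. By (2), $\mu-\Delta\in I$. Since $\Delta\ge KB/T$, (5) gives $v\le B\Delta$ and $\varepsilon_0\le\Delta$.

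Under $\mathbb P$, arm 1 has mean $\mu$ and every other arm has mean $\mu-\Delta$. For $a\ge2$, let $\mathbb P_a$ be obtained by changing the mean of arm $a$ to $\mu'=\mu+\varepsilon_0$. By (5) and Lemma 2(d), $\mu'\in I_M$ and $v/2\le V(\mu')\le3v/2$.

Let $u=\theta_\mu-\theta_{\mu-\Delta}$. Then $\psi'(u)=\Delta$ and $0\le\psi(u)\le u\Delta$. By (2),
$$u\Phi\le T\psi(u)+K\Lambda\le(1-\eta)u\Phi+K\Lambda.$$
This gives
$$Bu\le\frac{\Lambda}{\eta\varphi}=o(\Lambda).\tag{6}$$
The first inequality also gives
$$T\,d(\mu-\Delta,\mu)=(1-\eta)u\Phi-T\psi(u)\le(1-\eta)K\Lambda.\tag{7}$$
Finally, Lemma 2(c) yields $KB/T\le\Delta=\psi'(u)\le ve^{Bu}/B$. By (6),
$$\frac{B^2}{v}\le\frac TK\,e^{o(\Lambda)}.\tag{8}$$

**Step 2: The likelihood ratio.** Fix $a\ge2$. Let $\ell_k$ be the log-likelihood ratio of mean $\mu-\Delta$ against mean $\mu'$ on the first $k$ rewards of arm $a$. Under $\mathbb P$, its increments are i.i.d. with mean $d(\mu-\Delta,\mu')$ and variance $(\theta_{\mu'}-\theta_{\mu-\Delta})^2V(\mu-\Delta)$.

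Lemma 2(d) gives $\theta_{\mu'}-\theta_\mu\le1/B$. Hence (1) gives $d(\mu-\Delta,\mu')\le d(\mu-\Delta,\mu)+2\Delta/B$. We also have $V(\mu-\Delta)\le2B\Delta$ and $T\Delta/K\le\varphi B$. So for $k\le T/K$, (6) and (7) give
$$\mathbb E[\ell_k]\le(1-\eta)\Lambda+2\varphi=(1-\eta+o(1))\Lambda,$$
$$\operatorname{Var}(\ell_k)\le2\varphi(1+Bu)^2\le4\varphi+\frac{4\Lambda^2}{\eta^2\varphi}=o(\Lambda^2).$$
By Kolmogorov's inequality,
$$\mathbb P\Big(\max_{k\le T/K}\ell_k>(1-\eta/2)\Lambda\Big)=o(1).\tag{9}$$

**Step 3: Change of measure.** Let $G$ be any function of the history with $0\le G\le N_{T,1}$. We claim that
$$\max_{a\ge2}\mathbb E_a[G]\le Te^{-(1-o(1))\Lambda}\quad\Longrightarrow\quad\mathbb E[T-G]\ge(1-\eta-o(1))T.\tag{10}$$
The likelihood ratio of the history under $\mathbb P$ against $\mathbb P_a$ is $\exp(\ell_{N_{T,a}})$. Under the premise of (10), inequality (9) and Markov's inequality give
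$$\mathbb P(G\ge\eta T,\ N_{T,a}\le T/K)\le o(1)+e^{(1-\eta/2)\Lambda}\,\mathbb P_a(G\ge\eta T)=o(1).$$
Let $q=\mathbb P(G\ge\eta T)$. On $\{G<\eta T\}$ we have $T-G\ge(1-\eta)T$. On the complement we use $T-G\ge\sum_{a\ge2}N_{T,a}$. Therefore
$$\mathbb E[T-G]\ge(1-q)(1-\eta)T+(K-1)\frac TK\,(q-o(1)),$$
which proves (10).

**Step 4: Applying the guarantee.** Under $\mathbb P_a$, arm 1 has gap $\varepsilon_0$, so
$$H_1\le\frac{3v}{2\varepsilon_0^2}+\frac{B}{\varepsilon_0}=\frac{8B^2}{v}.$$
By (8), $AH_1/T\le e^{-(1-o(1))\Lambda}$. Also $A/T\le e^{-\Lambda}$. Definition 1 now gives the premise of (10) for $G=N_{T,1}$. Thus, for $Q$ large enough,
$$\mathrm{Regret}(T)=\Delta\,\mathbb E[T-N_{T,1}]\ge(1-\eta)(1-\eta-o(1))\Phi\ge(1-3\eta)\Phi.\qquad\blacksquare$$

### B.2 Proof of Theorem 2(a)

This part follows the case split of Qin et al. (2025). Fix a suboptimal arm $a$, and put $y=\mu_a+\Delta_a/3$ and $x=\mu-\Delta_a/3$. By Lemma 2(a), each of $d(y,\mu_a)$, $d(y,x)$ and $d(x,\mu)$ is at least $1/(18H_a)$. Let $n=18f_T(H_a)$. Every pull of arm $a$ falls into one of four cases.

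1. $N_{t-1,a}<n+1$. There are at most $n+2$ such pulls.
2. $\hat\mu_{t-1,a}\ge y$. By Lemma 1, their expected number is at most $18H_a$.
3. $\hat\mu_t^*<x$. Since $p_{t,a}\le A/W_t$, their expected number is at most $\mathbb E[\min\{T,A\sigma(x)\}]$. Proposition 1 with $\delta=\min\{1,AH_a/T\}$ bounds this by $cf_T(AH_a)$.
4. None of the above. Then $p_{t,a}\le e^{-n/(18H_a)}\le H_a/T$, so their expected number is at most $H_a$.

Hence $\mathbb E[N_{T,a}]\le2+cf_T(AH_a)$. For $s\ge1$ we have $f_T(sx)\ge\frac{s}{1+\ln s}f_T(x)$, so a large enough $c_0$ absorbs the constants. ∎

### B.3 Proof of Theorem 2(b)

It suffices to prove the bound with factor $1/(1-2\eta)$ for $\eta\le1/8$. Let $\Lambda=\ln(K/A)$. Fix $u\ge1/(\eta B)$; smaller $u$ are treated in Step 5.

**Step 1: Regret decomposition.** Define
$$\gamma=\frac{\psi(u)}u,\qquad\tilde\Delta_a=(1-2\eta)\Delta_a-\gamma,\qquad S=\Big\{a:\ \tilde\Delta_a>0,\ \eta\Delta_a>\frac{KB}T\Big\}.$$
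Since $\sum_aN_{T,a}=T$,
$$(1-2\eta)\,\mathrm{Regret}(T)\le T\gamma+\frac{KB}\eta+\sum_{a\in S}\tilde\Delta_a\,\mathbb E[N_{T,a}].$$
For $a\in S$, put
$$n_a=\frac{\Lambda}{u\tilde\Delta_a}+\frac{8B}{\Delta_a},\qquad y_a=\mu_a+\eta\Delta_a,\qquad E_{t,a}=\{N_{t-1,a}\ge n_a+1,\ \hat\mu_{t-1,a}<y_a\}.$$
Pulls with $N_{t-1,a}<n_a+1$ contribute at most $\tilde\Delta_a(n_a+2)\le\Lambda/u+8B+2\Delta_a$. By Lemmas 1 and 2(a), pulls with $\hat\mu_{t-1,a}\ge y_a$ contribute at most $2\eta^{-2}(v/\Delta_a+C_L)$. This is at most $2B/\eta^2$, because $v/\Delta_a\le vT/(KB)\le\kappa$.

By (5), the groups $S_i=\{a\in S:\varepsilon_i<\eta\Delta_a\le\varepsilon_{i+1}\}$, $i\ge0$, partition $S$. We consider only nonempty groups. Let
$$X_i=\sum_{a\in S_i}\sum_{t=K+1}^Tp_{t,a}\mathbf 1_{E_{t,a}},$$
and note that $X_i\le T$. We have shown that
$$(1-2\eta)\,\mathrm{Regret}(T)\le\frac{T\psi(u)+K\Lambda}{u}+c_\eta KB+2\sum_a\Delta_a+\frac2\eta\sum_i\varepsilon_i\,\mathbb E[X_i].\tag{11}$$

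**Step 2: Bounding the weights.** Let $a\in S_i$ and $0\le j\le i$. Then
$$\mu-\varepsilon_j-y_a\ge\Delta_a/2,\qquad V(\mu-\varepsilon_j)\le3B\varepsilon_j,\qquad\Delta_a\ge8\varepsilon_i.$$
By Lemma 2(b),
$$d(y_a,\mu-\varepsilon_j)\ge\frac{\Delta_a}{4B}\ln\Big(1+\frac{\Delta_a}{6\varepsilon_j}\Big)\ge\frac{\Delta_a}{4B}(i-j)\ln2.\tag{12}$$
For $j=0$ we need a second bound. Let $s=\theta_\mu-\theta_{\mu-\varepsilon_0}$. Lemma 2(d) gives $s\le1/B\le\eta u$. Taking $\theta=\theta_\mu-u$ in (1),
$$d(y_a,\mu-\varepsilon_0)\ge(u-s)(1-\eta)\Delta_a-\psi(u)+\psi(s)\ge u\tilde\Delta_a.\tag{13}$$

Suppose $E_{t,a}$ holds and $\hat\mu^*_t\ge\mu-\varepsilon_j$. Then $a$ is not the leader, and $L(N_{t-1,a})\ge n_a$. The second summand of $n_a$, together with (12), gives $w_{t,a}\le4^{j-i}$.

If $j=0$, the first summand and (13) supply a further factor $e^{-\Lambda}=A/K$. Since $W_t\ge A$, in that case $p_{t,a}\le4^{-i}/K$.

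Write $\sigma_j=\sigma(\mu-\varepsilon_j)$. Split the rounds according to whether $\mu-\hat\mu^*_t$ is at most $\varepsilon_0$, lies in $(\varepsilon_j,\varepsilon_{j+1}]$ for some $j<i$, or exceeds $\varepsilon_i$. In the last case, the total weight of $S_i$ is at most $|S_i|+A-1$. Therefore
$$X_i\le\frac{|S_i|\,4^{-i}T}K+|S_i|\sum_{j=0}^i4^{j+1-i}\sigma_j+(A-1)\sigma_i.\tag{14}$$

**Step 3: Underestimation at each depth.** Let $B_j=C_L+2^{-j/2}\kappa$, so that $2^{-j/2}B\le B_j\le B$. By Lemma 2(b),
$$d(\mu-\varepsilon_j,\mu)\ge\frac{\varepsilon_j}{2B_j}\ln(1+2^{j/2-1})\ge\frac{(j+1)\varepsilon_j}{10B_j}.\tag{15}$$
For each $j\le i$, apply Proposition 1 with $x=\mu-\varepsilon_j$ and $\delta=8^{-i}$. Let $F_i$ be the union of these $i+1$ events. Then
$$\mathbb P(F_i)\le(i+1)8^{-i},\qquad \varepsilon_j\,\mathbb E[\sigma_j\mathbf 1_{F_i^c}]\le c\,\frac{i+1}{j+1}B_j\le c(1+i-j)B_j.\tag{16}$$
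If $\varepsilon_i\ge30B$, then (15) gives $e^{-d(\mu-\varepsilon_i,\mu)}\le8^{-i}$. In that case we choose the events so that $\sigma_i=0$ on $F_i^c$.

**Step 4: Summing over groups.** On $F_i$ we use $X_i\le T$. By (5) and (16),
$$\sum_i\varepsilon_iT\,\mathbb P(F_i)\le T\varepsilon_0\sum_{i\ge0}(i+1)4^{-i}\le KB.$$
On $F_i^c$ we use (14). Its first two terms contribute to $\varepsilon_i\mathbb E[X_i]$ at most
$$|S_i|B+c|S_i|B\sum_{j=0}^i2^{j-i}(1+i-j)\le c|S_i|B.$$
Its last term contributes at most $c(A-1)B_i$, and only when $KB/(2T)<\varepsilon_i<30B$. There are at most $c\ln T$ such indices, so these contributions total at most $c(A-1)(\kappa+C_L\ln T)$. Since $A\le K$,
$$\sum_i\varepsilon_i\,\mathbb E[X_i]\le c\big(KB+C_L(A-1)\ln T\big).\tag{17}$$

**Step 5: Optimizing the tilt.** If $u<u_0=1/(\eta B)$, Lemma 2(c) gives
$$\frac{T\psi(u_0)+K\Lambda}{u_0}\le\eta e^{1/\eta}KB+\frac{K\Lambda}u.$$
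So restricting the infimum in (2) to $u\ge u_0$ costs at most $c_\eta KB$. Substitute (17) into (11), take the infimum over $u\ge u_0$, and use $2/(1-2\eta)\le3$. ∎

### B.4 Proofs of the Corollaries

*Proof of Corollary 1.* As $\Delta\to0$, we have $d(\mu-\Delta,\mu)\sim\Delta^2/(2v)$. So (2) gives $\Phi(\Lambda)\sim\sqrt{2vKT\Lambda}$ for $0<\Lambda\le\ln K$. The gaps in Theorem 1 tend to zero, and its condition on $M$ eventually holds.

All remainders are $O(\sqrt{KT})$. For the term $A\ln T$, this follows from $A\ln T\le A\ln K+K\ln(T/K)$ and $\alpha<1$. Apply Theorem 1 with overhead $A$ and Theorem 2 with leader weight $A/c_0$, and then let $\eta\to0$. Exp-KL-MS is the case $A=c_0$. ∎

*Proof of Corollary 2.* (a) On instances with $V(\mu_{\max})\ge v/2$, the hypothesis gives overhead $\max\{1,c_1,2c_2\ln T/v\}=K^{o(1)}$. Apply Theorem 1 as above.

(b) We may assume $A\le K$. Theorem 1 with $\eta=1/2$ gives $\frac12\sqrt{2\ln(K/A)}\le\rho+c$. ∎

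*Proof of Corollary 3.* The upper bound follows from Theorem 2(b) and (3).

For the converse, let $h(y)=(1+y)\ln(1+y)-y$. Fix $y>0$, and take $\mu=1-p$ with $p=K\ln K/(Th(y))$. Then $p\to0$, and for each fixed $z>0$,
$$d(1-(1+z)p,\,1-p)/p\to h(z).$$
Since $h$ is strictly increasing, (2) gives $\Phi(\ln K)\sim Tpy=K\ln K\cdot y/h(y)$. By concavity, the same holds for $\Phi(\ln(K/A))$ when $A=K^{o(1)}$.

Also $\sqrt{vKT\ln K}\sim K\ln K/\sqrt{h(y)}$, while $\mathcal R_\mu$ and $\sum_a\Delta_a$ are $o(K\ln K)$. Theorem 1 and (4) therefore imply
$$\beta_2\ge\frac{y}{h(y)}-\frac{\beta_1}{\sqrt{h(y)}}\qquad\text{for all }y>0.$$
The right side is positive for large $y$, so $\beta_2>0$. As $y\to0$, it equals
$$\frac{2-\sqrt2\beta_1}{y}+\frac23-\frac{\sqrt2\beta_1}6+O(y).$$
This forces $\beta_1\ge\sqrt2$, and $\beta_2\ge1/3$ when $\beta_1=\sqrt2$. ∎

## C Proofs of the Extensions

### C.1 Proof of Theorem 3

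Steps 1–3 of Appendix B.1 hold for any algorithm. We use them with $\Lambda=\ln K$. Let $x=\mu+\varepsilon_0/2$, and let $G$ count the rounds $t>K$ with $I_t=1$ and $\hat\mu^*_t<x$. Since $V\le3v/2$ on $[\mu,\mu']$, both $d(x,\mu')$ and $d(x,\mu)$ are at least $v/(48B^2)$.

Under $\mathbb P_a$ the best mean is $\mu'$. We have $p_{t,1}\le1/W_t\le1$. Proposition 1 with $\delta=1/K$, followed by (8), gives
$$\mathbb E_a[G]\le\mathbb E_a[\sigma(x)]\le\frac TK+c(1+\Lambda)\frac{B^2}v\le Te^{-(1-o(1))\Lambda}.$$
So (10) applies to $G$.

Now work under $\mathbb P$. When $\hat\mu_t^*\ge x$, arm 1 is no more likely to be pulled than the leader, whose empirical mean is at least $x$. Lemmas 1 and 2(a) give
$$\mathbb E[N_{T,1}-G]\le1+\frac1{d(x,\mu)}+\frac{K}{d(\mu,\mu-\Delta)}\le1+\frac{48B^2}v+\frac{4KB}\Delta=o(T).$$
The last step uses (8) and $KB/\Delta=T/((1-\eta)\varphi)$. Hence $\mathbb E[T-N_{T,1}]\ge(1-\eta-o(1))T$, and we conclude as in Step 4 of Appendix B.1. ∎

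### C.2 Proof of Theorem 4

Repeat Appendix B.3 with $A=1$, $v=\bar V$, $C_L=0$, and with $\psi(u)$ defined as $\bar Vu^2/2$. The bound $T\psi(u)\le Ke^{Bu}$ still holds. Every use of Lemma 2(a) and (b) remains valid, since those proofs need only the upper bound on $V$, and the values of $v'$ used are at least $\bar V$.

The only change is the derivation of (13), which becomes
$$d(y_a,\mu-\varepsilon_0)\ge\frac{(1-2\eta)^2\Delta_a^2}{2\bar V}\ge u(1-2\eta)\Delta_a-\frac{\bar Vu^2}2=u\tilde\Delta_a.$$
The infimum over $u$ is now $\sqrt{2\bar VKT\ln K}$. ∎

## D Proof of Proposition 1

The argument combines the probability transfer and peeling steps of Qin et al. (2023, 2025) and Jin et al. (2023), leaving the failure probability as a free parameter.

Draw each arm's reward sequence in advance. Relabel so that arm 1 is optimal, and let $\bar X_k$ be the mean of its first $k$ rewards. Put
$$Y_k=e^{k\,d(\bar X_k,x)}\,\mathbf 1\{\bar X_k<x\}.$$

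**Step 1: Probability transfer.** If $\hat\mu_t^*<x$ and $N_{t-1,1}=k$, then $w_{t,1}\ge1/Y_k$. Hence
$$\mathbf 1\{\hat\mu_t^*<x\}/W_t\le Y_{N_{t-1,1}}\,p_{t,1}.$$
Given the past and the entire reward sequence of arm 1, that arm is still pulled with probability $p_{t,1}$. It is pulled at most once at each value of $N_{t-1,1}$. Therefore
$$\mathbb E[\sigma(x)\mid(\bar X_k)_{k\ge1}]\le\sum_{k\ge1}Y_k.\tag{18}$$

**Step 2: Peeling.** Let $\beta=2/(\delta D)$ and $z_i=\ln(1+\beta2^{-i})$. Define
$$F=\bigcup_{i\ge0}\{\exists k\ge2^i:\ \bar X_k<x,\ d(\bar X_k,x)\ge2^{-i}z_i\}.$$
When $\bar X_k<x$, we have $d(\bar X_k,\mu_{\max})\ge d(\bar X_k,x)+D$. By Lemma 1,
$$\mathbb P(F)\le\sum_{i\ge0}e^{-z_i-2^iD}\le\frac1\beta\sum_{i\ge0}2^ie^{-2^iD}\le\frac2{\beta D}=\delta.$$
On $F^c$, choosing $i$ with $2^i\le k<2^{i+1}$ gives $Y_k\le(1+2\beta/k)^2$.

**Step 3: Integration.** Lemma 1 also gives $\mathbb P(Y_k>y)\le e^{-kD}\min\{1,1/y\}$ for $y>0$. Integrating up to $(1+2\beta/k)^2$,
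$$\mathbb E[Y_k\mathbf 1_{F^c}]\le e^{-kD}\big(1+2\ln(1+2\beta/k)\big).$$
The right side decreases in $k$, and $F$ depends only on the rewards of arm 1. Using (18) and $\ln(1+y)\le\sqrt y$,
$$\mathbb E[\sigma(x)\mathbf 1_{F^c}]\le\frac1D\int_0^\infty e^{-s}\Big(1+2\ln\Big(1+\frac4{\delta s}\Big)\Big)ds\le\frac{1+4\sqrt\pi+2\ln(1/\delta)}D\le\frac{9\ln(e/\delta)}D.$$

If $e^{-D}\le\delta$, take $F=\{\exists k:\bar X_k<x\}$ instead. Lemma 1 gives $\mathbb P(F)\le e^{-D}$, and $\sigma(x)=0$ on $F^c$. ∎

## E Supporting Lemmas

**Lemma 1 (Maximal Chernoff bound; Ménard and Garivier, 2017).** Let $\bar X_k$ be the running mean of i.i.d. rewards with mean $y\in I$. For every integer $n\ge1$ and every $z>0$,
$$\mathbb P\big(\exists k\ge n:\ \bar X_k\le y,\ d(\bar X_k,y)\ge z\big)\le e^{-nz}.$$
The same bound holds with $\bar X_k\ge y$.

Consequently, for $x\in I$ with $x>\mu_a$, the expected number of pulls of arm $a$ made while its empirical mean is at least $x$ is at most $\sum_{k\ge1}e^{-k\,d(x,\mu_a)}\le1/d(x,\mu_a)$.

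The next lemma collects elementary estimates. Those of Bennett and Bernstein type are standard; see Boucheron et al. (2013, Chapter 2).

**Lemma 2.** Let $\mu\in I_M$, with the notation of Appendix B.

(a) If $\mu-\Delta\in I$ and $x,y\in[\mu-\Delta,\mu]$, then $d(x,y)\ge\dfrac{(x-y)^2}{2(v+C_L\Delta)}$.

(b) Let $y-\varepsilon<y$ both lie in $I_M$. If $v'\ge V(y)$, $B'\ge C_L$ and $B'>0$, then
$$d(y-\varepsilon,y)\ge\frac{\varepsilon}{2B'}\ln\Big(1+\frac{B'\varepsilon}{v'}\Big).$$

(c) For all $u\ge0$, $\psi(u)$ is finite, $\psi'(u)\le ve^{Bu}/B$, and $T\psi(u)\le Ke^{Bu}$.

(d) If $|x-\mu|\le\varepsilon_0$ and $x<M$, then $x\in I$, $v/2\le V(x)\le3v/2$, and $|\theta_x-\theta_\mu|\le1/B$.

(e) The two expressions in (2) agree, $\Phi$ is concave, and (3) holds.

*Proof.* (a) Use $V\le v+C_L\Delta$ in (1).

(b) By (1),
$$d(y-\varepsilon,y)\ge\int_0^\varepsilon\frac{\varepsilon-s}{v'+B's}\,ds\ge\frac\varepsilon2\int_0^\varepsilon\frac{ds}{v'+B's}.$$
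The second step is Chebyshev's integral inequality for two decreasing functions.

(c) If the support of $m$ is bounded on one side, then $\Theta$ is unbounded on that side. So $|\theta_x|\to\infty$ at each finite endpoint of $I$. If $\inf I=-\infty$, the Lipschitz condition gives $\int_{-\infty}^\mu dx/V(x)=\infty$. Thus $\Theta$ is always unbounded below, and $\psi$ is finite on $[0,\infty)$.

Next, $\psi''(u)=V(\mu-\psi'(u))\le v+C_L\psi'(u)$ and $\psi(0)=\psi'(0)=0$. Grönwall's inequality gives
$$\psi''(u)\le ve^{C_Lu}\le ve^{Bu}.\tag{19}$$
Integrate and use $vT\le KB^2$.

(d) At points of $I_M$ within $\varepsilon_0$ of $\mu$, we have $|V-v|\le B\varepsilon_0=v/2$. Hence $|\theta_x-\theta_\mu|\le2\varepsilon_0/v=1/B$ there. Since $\theta_x$ diverges at finite endpoints of $I$, no endpoint lies in the closed interval between $\mu$ and $x$.

(e) Let $z=K\Lambda/T$ and $r=\inf_{u>0}(\psi(u)+z)/u$. For $\Delta\ge0$ with $\mu-\Delta\in I$, (1) gives $d(\mu-\Delta,\mu)=\sup_{u>0}\{u\Delta-\psi(u)\}$. This is at most $z$ exactly when $\Delta\le r$. Also $r\le\mu-\inf I$, because $\psi(u)\le u(\mu-\inf I)$. This proves (2).

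As an infimum of affine functions, $\Phi$ is concave. Finally, (19) gives
$$\psi(u)\le\frac{vu^2}{2(1-C_Lu/3)}\qquad\text{for }C_Lu<3.$$
For $\Lambda>0$, choosing $1/u=C_L/3+\sqrt{vT/(2K\Lambda)}$ yields (3). For $\Lambda=0$, both sides of (3) vanish. ∎
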